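# Hindsight Transport: Learning Optimal Future Representations from Unlabeled Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Transformer (DT) and its reward-free variants generate actions from a history and a representation of the future. However, a representation of the realized future can encode luck, which no policy can reproduce. A representation sampled from the history, as in DT-JEPA, avoids luck but adds no information about the recorded action. We propose hindsight transport, which matches trajectories to tasks as well as possible without using luck. We show that 1) every dataset, in every stochastic environment, is exactly a mixture of optimal agents, one per task, after one penalty shared by all tasks is subtracted from their rewards; 2) this penalty has an exponential tail that does not depend on the horizon; 3) a single likelihood objective learns the task-conditioned policies from unlabeled trajectories at the minimax rate $\sqrt{\log|\Pi|/N}$, without a critic or a dynamics model; and 4) relabeling and cloning converge globally at the population level. The data need to cover only the average of the target policies. The guarantee also extends to rewards with an arbitrary shared component that the learner never observes or models.

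## 1 Introduction

Offline datasets often pool the behavior of many agents with different goals, and record neither goals nor rewards. Reward-free pretraining seeks to turn such data into one policy that can later be directed toward a new task. Conditional sequence modeling is an attractive route because it requires only supervised learning. DT conditions on a return (Chen et al., 2021), and its successors condition on statistics or embeddings of the future (Furuta et al., 2022; Xie et al., 2023).

The theory of this approach falls well short of its aim. The standard optimality guarantee concerns one reward and nearly deterministic dynamics (Brandfonbrener et al., 2022). In stochastic environments, the condition should reveal nothing about the environment's random outcomes (Paster et al., 2022; Yang et al., 2023). This makes the condition trustworthy, but even pure noise meets the requirement. DT-JEPA (Ni et al., 2026) illustrates the difficulty. Its latent is sampled from the history alone, so its pretraining target is the behavior policy for every value of the latent. Its $\mathcal O(N^{-1/4})$ bound controls imitation of that target and says nothing about new rewards. We therefore ask: *which future representation lets conditional imitation solve new tasks in a stochastic environment, and can it be learned from unlabeled trajectories?*

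We treat the choice of representation as an optimal transport problem between a prior over tasks and the data. Its solution explains the dataset as the behavior of optimal agents who pursue different tasks and pay a common penalty, which we call a toll. Unlike a classical transport potential, the toll can have a range that grows with the horizon. Our main structural result is that its tail nevertheless obeys a horizon-free bound.

The solution can be learned with ingredients close to those of DT-JEPA: a probabilistic latent, a cloning loss, and a small term aligning the latent with a future embedding. We prove a finite-sample guarantee for this objective and a global convergence theorem for its alternating optimization. We then show that the rate and the exponential form of the tail are optimal, and that knowledge of the task prior is necessary.

## 2 Preliminaries

### 2.1 Offline Trajectories and Tasks

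States and actions lie in standard Borel spaces. A history is $h_t=(s_1,a_1,\dots,s_t)$ and a trajectory is $\tau=(h_H,a_H)$. The unknown environment consists of an initial law $P_0$ and measurable kernels $P(\cdot\mid h_t,a_t)$. We assume neither continuity nor the Markov property.

A policy $\pi(\cdot\mid h_t)$ induces a trajectory law $P^\pi$ with expectation $\mathbb E^\pi$. The learner receives $N$ independent trajectories from $\mu=P^\beta$, where $\beta$ is the behavior policy. This includes pooled data, since a mixture of policies is a history-dependent policy.

Tasks form a compact metric space $\mathcal Z$ with a prior $\nu$. Task $z$ has a total reward $r_z(\tau)\in[0,1]$, measurable in $\tau$ and 1-Lipschitz in $z$. We write $J_z(\pi)=\mathbb E^\pi[r_z]$. As in zero-shot reinforcement learning (RL), the candidate rewards and their prior are known, the data carry no task or reward labels, and the actual task is revealed after pretraining.

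Our main example uses a fixed embedding $\Phi(\tau)\in\mathbb R^d$ with $\|\Phi\|\le1$, such as the output of a target encoder:

$$
\mathcal Z=\{z:\|z\|\le1\},\qquad r_z(\tau)=\tfrac12\big(\|z\|+\langle z,\Phi(\tau)\rangle\big). \tag{1}
$$

Let $b(z)=\sup_\tau r_z(\tau)$, and fix $p\in(0,1]$ with $\int b\,d\nu\le p$. The choice $p=1$ is always valid. Any smaller $p$ is obtained by placing prior mass $1-p$ on a null task with zero reward, which lets the learner set trajectories aside.

### 2.2 Future Representations

A *family* $\pi=(\pi_z)$ is a policy that depends measurably on $z$. Its joint law, trajectory law and average value are

$$
\Gamma_\pi(dz,d\tau)=\nu(dz)P^{\pi_z}(d\tau),\qquad
\mu_\pi=\int P^{\pi_z}\,d\nu,\qquad
W(\pi)=\int J_z(\pi_z)\,d\nu .
$$

A *future representation* is a joint law $\Gamma$ of $(z,\tau)$ with marginals $\nu$ and $\mu$. It labels each trajectory, possibly at random. Conditional behavior cloning on these labels yields the family $\pi_z(\cdot\mid h_t)=\Gamma(a_t\in\cdot\mid z,h_t)$.

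We call $\Gamma$ *reliable* if $\Gamma=\Gamma_\pi$, so that executing $\pi_z$ reproduces the trajectories labeled $z$. Equivalently, given $z$ and the past, each state has the law prescribed by the environment. This is the constraint of Yang et al. (2023). Reliable representations correspond to families with $\mu_\pi=\mu$, which we also call reliable.

We use the Hellinger distance $D_{\rm H}(\mu,\mu')=\big(\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\big)^{1/2}$. It bounds $|\mathbb E_\mu f-\mathbb E_{\mu'}f|$ whenever $0\le f\le1$.

## 3 Method

We first explain why mutual information does not identify a useful representation. We then characterize the optimal reliable representation, show how to learn it, and analyze its optimization.

### 3.1 Motivation

The information in a representation splits as

$$
I(z;\tau)=\sum_t I(z;a_t\mid h_t)+\sum_t I(z;s_t\mid h_{t-1},a_{t-1}).
$$

The first sum measures influence on actions. The second equals $\mathrm{KL}(\Gamma\|\Gamma_\pi)$, the discrepancy between the labeled future and the executed one. Maximizing information rewards both.

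Removing the second sum is also insufficient. The independent coupling $\nu\otimes\mu$ is reliable, and it gives $\pi_z=\beta$ for all $z$. The same conditional independence of latent and action appears in Appendix B.2 of Ni et al. (2026).

We instead select the reliable representation that best aligns tasks with trajectories:

$$
W^*=\sup\{\mathbb E_\Gamma[r_z(\tau)]:\Gamma\text{ reliable}\}=\sup\{W(\pi):\mu_\pi=\mu\}. \tag{2}
$$

We call (2) the hindsight transport problem.

### 3.2 The Optimal Reliable Representation

Problem (2) constrains the policies jointly and evaluates them on average. The next theorem shows that its solution is optimal task by task.

**Theorem 1.** *For every environment, behavior policy and task prior, $W^*$ is attained. There is a toll $\psi(\tau)=\sum_{t=1}^Hc_t(h_t,a_t)$, with measurable $0\le c_t\le1$, such that the following hold.*

*(a) A reliable family $\pi$ attains $W^*$ if and only if, for $\nu$-almost every $z$, the policy $\pi_z$ maximizes the expectation of $r_z-\psi$ over all policies.*

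*(b) For every $T\ge0$,*
$$\mathbb E_\mu(\psi-T)_+\le p\,e^{-T}.$$

*(c) For every family $\pi$, reliable or not, there is a function $G\ge0$ with*
$$\int G\,d\nu\le W^*-W(\pi)+5\sqrt p\,D_{\rm H}(\mu_\pi,\mu)$$
*such that, for every task $z$, every $C\ge1$ and every policy $\pi'$ with $P^{\pi'}\le C\mu$,*
$$J_z(\pi')-J_z(\pi_z)\le pC+G(z).$$

*(d) In example (1), suppose that $\nu$ is absolutely continuous away from the origin. There is a convex function $V$ such that every optimal representation satisfies $\mathbb E[\Phi\mid z]=\nabla V(z)$ for $\nu$-almost every $z\ne0$.*

*Proof:* See Appendix B.1.

By (a), every dataset is a mixture of optimal agents, for any prior we choose. For an optimal family, (c) gives $G=0$ almost everywhere. Thus, when $p$ is small, one representation competes with all covered policies on almost all tasks. Part (d) shows that the expected future attached to each latent is uniquely determined. It is an analogue of Brenier's theorem for decision processes.

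Since $G\ge0$, part (c) also gives the stability estimate

$$
W(\pi)\le W^*+5\sqrt p\,D_{\rm H}(\mu_\pi,\mu). \tag{3}
$$

A family that fits the data slightly incorrectly can therefore gain only slightly, however long the horizon.

### 3.3 Reward-Free Pretraining by Tilted Likelihood

The constraint in (2) involves the unknown dynamics. However, the dynamics contribute the same factor to the likelihood of every family, so a likelihood can enforce the constraint without modeling them.

Let $\Pi$ be a finite class of families. Assume that its policies and $\beta$ have jointly measurable densities with respect to a fixed $\sigma$-finite measure on actions. Write $\pi_z(\tau)=\prod_t\pi_z(a_t\mid h_t)$, and define

$$
M_\pi(\tau)=\int e^{\lambda r_z(\tau)}\pi_z(\tau)\,\nu(dz),\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^N\log M_\pi(\tau_i). \tag{4}
$$

In example (1) with $\nu$ on the unit sphere, the Gibbs variational formula shows that $-\log M_\pi(\tau)$ equals, up to a term independent of $\pi$,

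$$
\min_q\ \Big\{\mathbb E_{z\sim q}\Big[-\sum_t\log\pi_z(a_t\mid h_t)+\frac\lambda4\|z-\Phi(\tau)\|^2\Big]+\mathrm{KL}(q\|\nu)\Big\}.
$$

The three terms are a cloning loss, a joint-embedding loss and a prior penalty. The latent is inferred from the whole trajectory, and the embedding loss receives only a small weight.

**Theorem 2.** *Let $\pi^\circ\in\Pi$ satisfy $\chi^2(\mu\|\mu_{\pi^\circ})\le\epsilon_{\rm app}$, and let $\delta\in(0,1)$. Suppose that*
$$\varepsilon^2:=\frac{2\log(|\Pi|/\delta)}N+2\epsilon_{\rm app}\le p,$$
*and set $\lambda=\varepsilon/\sqrt p$. With probability at least $1-\delta$, the following hold.*

*(a) The learned family satisfies*
$$W(\pi^\circ)-W(\hat\pi)+\sqrt p\,D_{\rm H}(\mu_{\hat\pi},\mu)\le8\sqrt p\,\varepsilon .$$

*(b) If also $W(\pi^\circ)\ge W^*-\sqrt p\,\varepsilon$, then $D_{\rm H}(\mu_{\hat\pi},\mu)\le32\varepsilon$, and Theorem 1(c) holds for $\hat\pi$ with $\int G\,d\nu\le32\sqrt p\,\varepsilon$.*

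*Proof:* See Appendix B.2.

Part (b) shows that the learned family is nearly reliable, and it gives a guarantee for individual tasks. It depends on (3): without that estimate, the same argument bounds the Hellinger error only by $\mathcal O(N^{-1/4})$.

We give two consequences. The first concerns demonstrations whose task labels are missing.

**Corollary 1.** *Suppose that each trajectory is generated by drawing $z\sim\nu$, running $\pi^{E}_z$ and discarding $z$, where $\pi^E\in\Pi$. Set $\lambda=\sqrt{2\log(|\Pi|/\delta)/N}$. With probability at least $1-\delta$, simultaneously for all measurable $r^0$ with values in $[0,1]$,*
$$
\int\Big(\mathbb E^{\pi^E_z}[r_z+r^0]-\mathbb E^{\hat\pi_z}[r_z+r^0]\Big)d\nu\le8\sqrt{\frac{2\log(|\Pi|/\delta)}N}.
$$

The shared reward $r^0$ can describe safety, effort or style, and it need not belong to any model class. If the demonstrators are optimal for $r_z+r^0$, the integrand is the regret on task $z$. The learner then becomes near-optimal on most tasks, although it never sees which task a trajectory was meant to solve.

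The second consequence applies to data of arbitrary quality. A family has *average coverage* $C$ for a target task distribution $\rho$ if $\int P^{\pi_z}d\rho\le C\mu$.

**Corollary 2.** *Let $\Pi_0$ be a finite class of families and $\mathcal B$ a finite class of policies containing $\beta$, all with densities as above. Given $\rho$ and $C\ge1$, there are explicit choices of $\nu$, $\Pi$ and $\lambda$ in (4) such that, with probability at least $1-\delta$, every $\pi\in\Pi_0$ with average coverage $C$ satisfies*
$$
\int\big(J_z(\pi_z)-J_z(\hat\pi_z)\big)d\rho\le8\sqrt{\frac{2C\log(|\mathcal B||\Pi_0|/\delta)}N}.
$$

*Proofs:* See Appendix B.3.

Average coverage can be exponentially smaller than the coverage of each individual task. Suppose that $n$ uniformly random binary actions produce $n$ output bits, each flipped or not according to an unknown key. Let a uniform task $z\in\{0,1\}^n$ reward agreement of the output with $z$. Every optimal policy has likelihood ratio $2^n$ against the data, while their average has ratio $1$.

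Beyond $C$ and the class sizes, these bounds do not depend on the horizon, the number of tasks or the embedding dimension. For per-step rewards in $[0,1]$, rescaling multiplies them by $H$.

### 3.4 Relabeling and Cloning

Expectation-maximization for (4) alternates two operations on a fixed dataset. We study its population version with unrestricted policies. Starting from the uninformative family $\pi^0_z=\beta$, repeat:

1. **Relabel.** Draw $\tau\sim\mu$, and then draw $z$ with probability proportional to $e^{\lambda r_z(\tau)}\pi^k_z(\tau)\nu(dz)$. Call the joint law $\Gamma_k$.
2. **Clone.** Set $\pi^{k+1}_z(\cdot\mid h_t)=\Gamma_k(a_t\in\cdot\mid z,h_t)$.

**Theorem 3.** *Let $0<\varepsilon\le\sqrt p$ and $\lambda=\varepsilon/\sqrt p$. Suppose that $\mathcal Z$ has a Borel partition into $n$ sets of diameter at most $\sqrt p\,\varepsilon$. For every $k\ge\varepsilon^{-2}\log n$, both conclusions of Theorem 2 hold with $\hat\pi$ replaced by $\pi^k$ and $W(\pi^\circ)$ replaced by $W^*$.*

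*Proof:* See Appendix B.4.

In example (1), $\mathcal O\big(d\,\varepsilon^{-2}\log(2/(p\varepsilon))\big)$ rounds suffice for every horizon. No interaction with the environment is needed.

## 4 Lower Bounds

We examine the limits of these results through three questions.

- **RQ1:** Can another algorithm achieve a better statistical rate?
- **RQ2:** Can knowledge of the task prior be replaced by samples from it?
- **RQ3:** Can the toll be bounded uniformly in the horizon?

**Theorem 4.** *All three answers are negative.*

*(a) For all $C\ge1$ and positive integers $m,N$, there is a set of instances of Corollary 2 with $H=2$, two tasks, known $\beta$ and a common class of size $|\Pi_0|=2^m$. In each instance, $\Pi_0$ contains a family that is optimal for both tasks and has average coverage $C$. Every learner has expected task-averaged regret at least $\frac1{12}\min\{1,\sqrt{Cm/N}\}$ on some instance. For $C=1$, these are also instances of Corollary 1.*

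*(b) For every $N$, there is a set of instances of Corollary 1 with optimal demonstrators, $r^0=0$ and a common class of size $|\Pi|=2$. Every learner given $N$ trajectories and $N$ independent samples from $\nu$, but not $\nu$ itself, has expected task-averaged regret at least $1/4$ on some instance.*

*(c) For every $H$, there is an instance in which every bounded measurable $\psi\ge0$ satisfying Theorem 1(a) has $\sup\psi\ge H/3$ and*
$$\mathbb E_\mu\Big(\psi-\frac{k-1}3\Big)_+\ge\frac{2^{-k}}3,\qquad k=1,\dots,H.$$

*Proof:* See Appendix B.5.

With task labels and deterministic demonstrators, behavior cloning achieves the rate $\log|\Pi|/N$ (Foster et al., 2024). Corollary 1 and part (a) show that removing the labels changes this worst-case rate to exactly its square root.

## 5 Conclusion

We identified an optimal reliable future representation for reward-free conditional imitation in arbitrary stochastic environments. It decomposes the data into optimal agents who pay a shared toll, and a tilted likelihood learns the resulting policies at the minimax rate.

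Three limitations remain. The candidate rewards are fixed in advance, so the embedding in (1) is not learned. Coverage is measured on whole trajectories. Finally, Theorem 2 assumes global optimization and Theorem 3 assumes exact cloning, so neither proves that gradient training of a particular network succeeds.

### AI use statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

## References

- Backhoff-Veraguas, Beiglböck, Lin and Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 2017.
- Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
- Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- Brandfonbrener, Bietti, Buckman, Laroche and Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.
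- Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Chen et al. Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.
- Chiong, Galichon and Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 2016.
- Csiszár and Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- Eysenbach, Geng, Levine and Salakhutdinov. Rewriting history with inverse RL. *NeurIPS*, 2020.
- Eysenbach, Udatha, Levine and Salakhutdinov. Imitating past successes can be very suboptimal. *NeurIPS*, 2022.
- Foster, Block and Misra. Is behavior cloning all you need? *NeurIPS*, 2024.
- Furuta, Matsuo and Gu. Generalized Decision Transformer for offline hindsight information matching. *ICLR*, 2022.
- Garsia. *Martingale Inequalities*. Benjamin, 1973.
- Kong et al. Latent Plan Transformer for trajectory abstraction. *NeurIPS*, 2024.
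- Kršek and Pammer. General duality and dual attainment for adapted transport. arXiv:2401.11958, 2024.
- Ni, Ni, Li, You, Du, Zhao and Jin. DT-JEPA: Learning to predict future representations for decision-making. arXiv:2610.32657, 2026.
- Ollivier. Tackling the zero-shot reinforcement learning loss directly. arXiv:2502.10792, 2025.
- Paster, McIlraith and Ba. You can't count on luck. *NeurIPS*, 2022.
- Russo. Success conditioning as policy improvement. *ICML*, 2026.
- Sakhi, Aouali, Alquier and Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- Touati and Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.
- Valadier. Young measures. In *Methods of Nonconvex Analysis*, Springer, 1990.
- Xie et al. Future-conditioned unsupervised pretraining for Decision Transformer. *ICML*, 2023.
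- Yang, Schuurmans, Abbeel and Nachum. Dichotomy of control. *ICLR*, 2023.
- Yin and Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*, 2021.
- Zhang. From ε-entropy to KL-entropy. *Ann. Statist.*, 2006.

## A Related Work

### A.1 Conditional Sequence Modeling

Brandfonbrener et al. (2022) prove an $N^{-1/4}$ bound for return conditioning, with an additional error from stochastic dynamics that does not vanish with $N$. Russo (2026) identifies success conditioning as one conservative improvement step. Yang et al. (2023) prove that reliable latents give consistent value predictions, without bounding the suboptimality of the resulting policies.

The closest objective is that of Kong et al. (2024), who fit a latent-conditioned policy jointly with a return model by maximum likelihood. Reward-weighted task relabeling appears in Eysenbach et al. (2020). Eysenbach et al. (2022) show that ordinary iterated relabeling can reduce performance, and give a correction based on newly collected experience. Our analysis uses a fixed dataset and a reward tilt that vanishes with the sample size.

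### A.2 Optimal Transport

The gradient structure in Theorem 1(d) follows the pattern of Brenier (1991). Chiong et al. (2016) use transport duality to recover payoffs from dynamic choices with transient preference shocks. Here, an agent's task persists throughout the episode.

Reliability is a causality constraint imposed only on the environment's moves. Backhoff-Veraguas et al. (2017) prove duality for causal transport, and Kršek and Pammer (2024) prove dual attainment for general measurable costs. Steps 1–3 of Appendix B.1 establish a result of this type in the normalized form we need. The additional content is the horizon-free tail, its sharpness and the stability estimate (3). The stopping argument adapts the classical treatment of increasing processes with bounded potentials (Garsia, 1973).

### A.3 Zero-Shot and Off-Policy Learning

Linear task families and task priors are standard in zero-shot RL (Barreto et al., 2017; Touati and Ollivier, 2021; Ollivier, 2025). Yin and Wang (2021) obtain optimal offline reward-free rates in tabular models by estimating the dynamics.

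For one task, Corollary 2 resembles pessimistic importance weighting, including logarithmic smoothing (Sakhi et al., 2024). The benefit of averaging over tasks has an online counterpart in cross-learning (Balseiro et al., 2019). Our proofs also use the exponential-moment method for likelihoods (Zhang, 2006) and the telescoping argument of Csiszár and Tusnády (1984).

## B Proofs

### B.1 Proof of Theorem 1

We use two standard facts.

- Let $\mathcal G$ be the set of laws of $(z,\tau)$ with second marginal $\mu$. Give it the weakest topology that makes $\mathbb E_\Gamma f$ continuous for every bounded $f$ that is continuous in $z$ and measurable in $\tau$. Since $\mathcal Z$ is compact metric, $\mathcal G$ is compact (Valadier, 1990).
- For a separately continuous and separately affine function on a product of two convex subsets of topological vector spaces, one of them compact, the supremum over one and the infimum over the other commute (Sion, 1958).

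**Step 1: duality.** Let $\mathcal U$ be the vector space of sequences $U=(U_1,\dots,U_H)$, with the supremum norm. Each $U_t(z,h_t)$ is bounded, measurable and Lipschitz in $z$ uniformly in $h_t$. Define

$$
Q_0(z)=\int U_1\,dP_0,\qquad Q_t(z,h_t,a_t)=\int U_{t+1}\,dP(\cdot\mid h_t,a_t)\quad(1\le t<H),\qquad Q_H=r_z(\tau).
$$

Consider

$$
\begin{aligned}
\mathcal L(\Gamma,U)&=\int Q_0\,d\nu+\mathbb E_\Gamma\sum_{t=1}^H(Q_t-U_t)\\
&=\mathbb E_\Gamma[r_z]+\Big(\int Q_0\,d\nu-\mathbb E_\Gamma U_1\Big)+\sum_{t=1}^{H-1}\mathbb E_\Gamma(Q_t-U_{t+1}).
\end{aligned}
$$

The terms after $\mathbb E_\Gamma[r_z]$ are linear in $U$. Test them on products of a Lipschitz function of $z$ and a bounded function of $h_t$. They vanish for all $U$ exactly when $(z,s_1)\sim\nu\otimes P_0$ and each later state follows $P$ given $z$ and the past. This is reliability.

Thus $\inf_U\mathcal L(\Gamma,U)$ equals $\mathbb E_\Gamma[r_z]$ for reliable $\Gamma$, and $-\infty$ otherwise. The reliable set is closed and contains $\nu\otimes\mu$, so $W^*$ is attained.

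Let $f_U(\tau)=\max_z\sum_t(Q_t-U_t)$. A near-maximizer can be chosen measurably from a finite net of $\mathcal Z$. The minimax theorem therefore gives

$$
W^*=\inf_{U\in\mathcal U}\Big\{\int Q_0\,d\nu+\mathbb E_\mu f_U\Big\}. \tag{5}
$$

**Step 2: normalization.** Let $\mathcal U_1\subset\mathcal U$ consist of the sequences with $0\le U_t\le1$ that are 1-Lipschitz in $z$. For $U\in\mathcal U_1$, put

$$
c^U_t(h_t,a_t)=\max_z(Q_t-U_t)_+\in[0,1],\qquad
\Lambda(U)=\int Q_0\,d\nu+\mathbb E_\mu\sum_tc_t^U .
$$

We show that $\inf_{\mathcal U_1}\Lambda\le W^*$. For bounded measurable $g(\tau)$, define backward in time

$$
\mathsf Q_H[g]=g,\qquad
\mathsf V_t[g](h_t)=\operatorname*{ess\,sup}_{a\sim\beta(\cdot\mid h_t)}\mathsf Q_t[g](h_t,a),\qquad
\mathsf Q_{t-1}[g]=\int\mathsf V_t[g]\,dP,
$$

using $P_0$ when $t=1$. These functions are measurable, because the essential supremum of a bounded nonnegative function is the limit of its $L^n$ norms. The operators are monotone and commute with adding constants.

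Fix $U\in\mathcal U$, write $f=f_U$, and set

$$U'_t(z,\cdot)=\mathsf V_t[r_z-f]-\mathsf V_t[-f].$$

Those two operator properties imply $U'\in\mathcal U_1$. The associated functions are $Q'_t=\mathsf Q_t[r_z-f]-\mathsf Q_t[-f]$.

For each $g$, we have $\mathsf Q_t[g]\le\mathsf V_t[g]$ $\mu$-almost surely. Apply this to $g=-f$, and to $g=r_z-f$ for a countable dense set of tasks. By continuity in $z$,

$$c_t^{U'}\le\mathsf V_t[-f]-\mathsf Q_t[-f]\qquad\mu\text{-almost surely}.$$

The expectations on the right telescope to $\mathsf Q_0[-f]+\mathbb E_\mu f$. Hence

$$\Lambda(U')\le\int\mathsf Q_0[r_z-f]\,d\nu+\mathbb E_\mu f .$$

For fixed $z$, let $Y_t=Q_0+\sum_{j=1}^t(U_j-Q_{j-1})$. This is a function of $h_t$, and integrating out $s_t$ gives $Y_{t-1}$. Backward induction yields $\mathsf Q_0[Y_H]=Q_0(z)$. The definition of $f$ gives $r_z-f\le Y_H$ everywhere, so $\mathsf Q_0[r_z-f]\le Q_0(z)$. The claim now follows from (5).

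**Step 3: attainment.** The set $\mathcal U_1$ and the functional $\Lambda$ are convex. Take a minimizing sequence $U^n$ and a dense sequence $(z_j)$ in $\mathcal Z$. The arrays $(2^{-j}U^n_t(z_j,\cdot))_{t,j}$ are bounded in a Hilbert sum of copies of $L^2(\mu)$.

By weak compactness and Mazur's lemma, convex combinations of their tails converge in norm. These combinations are still minimizing. After passing to a subsequence, we may assume that every coordinate converges almost surely.

The Lipschitz bound makes the convergence uniform in $z$ for almost every $h_t$. Let $U_t$ be the limit, and set it to zero on the exceptional histories. Then $U\in\mathcal U_1$, and dominated convergence gives

$$|\Lambda(U^n)-\Lambda(U)|\le2\sum_t\mathbb E_\mu\max_z|U^n_t-U_t|\to0 .$$

Fix this $U$, and write $c_t=c_t^U$, $\psi=\sum_tc_t$ and $u=Q_0\ge0$. We have

$$\int u\,d\nu+\mathbb E_\mu\psi\le W^*. \tag{6}$$

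**Step 4: proof of (a).** Fix $z$ and define

$$X_t=U_t(z,h_t)-\sum_{j<t}c_j\quad(t\le H),\qquad X_{H+1}=r_z-\psi .$$

The inequality $Q_t-c_t\le U_t$ holds at every history and action. Thus, under every policy, $X$ is a supermartingale for the filtration $\mathcal F_t=\sigma(h_t,a_t)$, with $\mathcal F_{H+1}=\mathcal F_H$. Since $\mathbb EX_1=u(z)$, every policy $\pi'$ satisfies

$$\mathbb E^{\pi'}[r_z-\psi]\le u(z). \tag{7}$$

For a reliable family $\pi$,

$$\int\mathbb E^{\pi_z}[r_z-\psi]\,d\nu=W(\pi)-\mathbb E_\mu\psi .$$

Apply this identity to an optimal family $\pi^*$. Together, (6) and (7) force equality in (6), and equality in (7) for $\pi^*_z$ at almost every $z$. Hence $u(z)$ is the maximal value for almost every $z$. The same identity shows that a reliable family attains this value almost everywhere exactly when $W(\pi)=W^*$.

**Step 5: proof of (b).** Fix a task $z$, a policy $\pi'$ and $T\ge0$, and write $b=b(z)$. Let $\sigma$ be the first $t\le H$ with $\sum_{j\le t}c_j>T$, and let $\sigma=H+1$ if there is none. This is a stopping time.

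If $\psi>T$, then $X_\sigma\ge-T\ge r_z-b-T$. Otherwise $X_\sigma=r_z-\psi$. Optional stopping gives

$$u(z)\ge\mathbb E^{\pi'}[r_z-\psi\wedge T]-b\,P^{\pi'}(\psi>T).$$

Let $\Delta(T)=\mathbb E^{\pi'}[r_z-\psi\wedge T]-u(z)$. This function is Lipschitz, with $\Delta'(T)=-P^{\pi'}(\psi>T)$ almost everywhere. The last display therefore says that $\Delta+b\Delta'\le0$.

Also $\Delta(0)\le b$. If $b>0$, then $e^{T/b}\Delta(T)$ is nonincreasing, so $\Delta(T)\le be^{-T/b}\le be^{-T}$. If $b=0$, then $\Delta\le0$ directly. For every task and every policy, we have proved

$$\mathbb E^{\pi'}[r_z-\psi\wedge T]\le u(z)+b(z)e^{-T}. \tag{8}$$

For $\pi'=\pi^*_z$ and almost every $z$, equality in (7) gives $\Delta(T)=\mathbb E^{\pi^*_z}(\psi-T)_+$. Integration over $z$ proves (b). In particular,

$$\mathbb E_\mu\psi\le p,\qquad\mathbb E_\mu\psi^2=2\int_0^\infty\mathbb E_\mu(\psi-T)_+\,dT\le2p .$$

**Step 6: proof of (c).** Let $\eta=D_{\rm H}(\mu_\pi,\mu)$. Suppose first that $\eta>0$. Put $T=\sqrt p/\eta$ and

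$$G(z)=u(z)+b(z)e^{-T}-\mathbb E^{\pi_z}[r_z-\psi\wedge T].$$

By (8), $G\ge0$. Apply the identity $x-y=(\sqrt x-\sqrt y)^2+2\sqrt y(\sqrt x-\sqrt y)$ to the densities of $\mu_\pi$ and $\mu$. Cauchy–Schwarz then gives

$$\mathbb E_{\mu_\pi}[\psi\wedge T]\le\mathbb E_\mu\psi+T\eta^2+2\sqrt{2p}\,\eta .$$

Using (6) and $e^{-T}\le1/T$, we obtain

$$\int G\,d\nu\le W^*-W(\pi)+\frac pT+T\eta^2+2\sqrt{2p}\,\eta\le W^*-W(\pi)+5\sqrt p\,\eta .$$

If $\eta=0$, the function $G(z)=u(z)-\mathbb E^{\pi_z}[r_z-\psi]$ has the same properties by (6) and (7).

In both cases, $\psi\ge0$ implies $J_z(\pi_z)\ge u(z)-G(z)$. If $P^{\pi'}\le C\mu$, then (7) gives $J_z(\pi')\le u(z)+C\,\mathbb E_\mu\psi\le u(z)+pC$. Subtracting proves (c).

**Step 7: proof of (d).** The function

$$V(z)=\sup_{\pi'}\mathbb E^{\pi'}[\langle z,\Phi\rangle-2\psi]$$

is finite and convex on $\mathbb R^d$. By (a), any optimal family attains this supremum at almost every $z$. At such a point, $\mathbb E^{\pi_z}\Phi$ is a subgradient of $V$. A finite convex function is differentiable Lebesgue-almost everywhere, which proves (d). ∎

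### B.2 Proof of Theorem 2

Let $\omega$ be the measure on trajectories formed from the environment kernels and the reference measure on actions. Then $P^{\pi_z}$, $\mu$ and $\mu_\pi$ have densities $\pi_z(\tau)$, $\beta(\tau)$ and $m_\pi=\int\pi_z(\tau)\,d\nu$. Norms below are in $L^2(\omega)$. Note that $\lambda\le1$, $\lambda^2p=\varepsilon^2$ and $W(\pi)\le p$.

**Step 1: the size of the tilt.** For $r\in[0,1]$, we have $e^{\lambda r}\le1+\lambda r+\lambda^2r$ and $(e^{\lambda r/2}-1)^2\le\lambda^2r$. The reverse triangle inequality in $L^2(\nu)$ gives

$$(\sqrt{M_\pi}-\sqrt{m_\pi})^2\le\int\pi_z(\tau)(e^{\lambda r_z/2}-1)^2d\nu .$$

Integrating over $\omega$, every family satisfies

$$\int M_\pi\,d\omega\le1+\lambda W(\pi)+\varepsilon^2,\qquad\|\sqrt{M_\pi}-\sqrt{m_\pi}\|\le\varepsilon . \tag{9}$$

**Step 2: the comparator.** Let $K=\beta(\tau)^2/M_{\pi^\circ}$, with $K=0$ where $\beta(\tau)=0$. Write $d\mu/d\mu_{\pi^\circ}=1+x$. Under $\Gamma_{\pi^\circ}$, we have $\mathbb Ex=0$ and $\mathbb Ex^2\le\epsilon_{\rm app}$.

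Set $y=m_{\pi^\circ}/M_{\pi^\circ}\le1$. By Jensen's inequality, $y=1/\mathbb E[e^{\lambda r_z}\mid\tau]\le\mathbb E[e^{-\lambda r_z}\mid\tau]$. Hence

$$
\begin{aligned}
\int K\,d\omega&\le\mathbb E\big[(1+x)^2e^{-\lambda r_z}\big]\\
&\le\mathbb Ee^{-\lambda r_z}+2\,\mathbb E\big[x(e^{-\lambda r_z}-1)\big]+\mathbb Ex^2\\
&\le1-\lambda W(\pi^\circ)+\tfrac32\varepsilon^2+2\epsilon_{\rm app}.
\end{aligned} \tag{10}
$$

The last line uses $e^{-\lambda r}\le1-\lambda r+\lambda^2r/2$ and $2|x|\lambda r\le x^2+\lambda^2r$.

Next, where $m_{\pi^\circ}>0$,

$$\frac{\sqrt K-\sqrt\beta}{\sqrt{m_{\pi^\circ}}}=\big(x\sqrt y+1-\sqrt{1+x}\big)+(\sqrt y-1).$$

The terms $x\sqrt y$ and $1-\sqrt{1+x}$ have opposite signs, and each has magnitude at most $|x|$. Also $1-\sqrt y\le y^{-1/2}-1$. Therefore (9) gives

$$\|\sqrt K-\sqrt\beta\|\le\sqrt{\epsilon_{\rm app}}+\varepsilon\le2\varepsilon . \tag{11}$$

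**Step 3: concentration.** For $\pi\in\Pi$, define

$$A(\pi)=\mathbb E_\mu\sqrt{M_\pi/M_{\pi^\circ}}=\int\sqrt{KM_\pi}\,d\omega .$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\prod_{i=1}^N\sqrt{\frac{M_\pi(\tau_i)}{M_{\pi^\circ}(\tau_i)}}\le\frac{|\Pi|}\delta A(\pi)^N\qquad\text{for all }\pi\in\Pi .$$

For $\hat\pi$, the left side is at least one. Thus $A(\hat\pi)-1\ge\log A(\hat\pi)\ge-\log(|\Pi|/\delta)/N$.

Put $\xi=\|\sqrt K-\sqrt{M_{\hat\pi}}\|$ and $\eta=D_{\rm H}(\mu_{\hat\pi},\mu)$. We have $\xi^2=\int K\,d\omega+\int M_{\hat\pi}\,d\omega-2A(\hat\pi)$. Combining this identity with (9)–(11) and the triangle inequality yields

$$\xi^2+\lambda\big(W(\pi^\circ)-W(\hat\pi)\big)\le4\varepsilon^2,\qquad\eta\le\xi+3\varepsilon . \tag{12}$$

**Step 4: conclusion.** For any $\alpha\ge0$, (12) implies

$$
W(\pi^\circ)-W(\hat\pi)+\alpha\sqrt p\,\eta
\le\sqrt p\Big(4\varepsilon-\frac{\xi^2}\varepsilon+\alpha\xi+3\alpha\varepsilon\Big)
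\le\Big(4+3\alpha+\frac{\alpha^2}4\Big)\sqrt p\,\varepsilon .
$$

Taking $\alpha=1$ proves (a). Under the assumption of (b), take $\alpha=6$ and apply Theorem 1(c):

$$\int G\,d\nu+\sqrt p\,\eta\le W^*-W(\hat\pi)+6\sqrt p\,\eta\le32\sqrt p\,\varepsilon .$$

Both terms on the left are nonnegative, which proves (b). ∎

### B.3 Proofs of Corollaries 1 and 2

In both corollaries, the bound is trivial if the condition $\varepsilon^2\le p$ fails for the choices below.

For Corollary 1, apply Theorem 2(a) with $p=1$, $\pi^\circ=\pi^E$ and $\epsilon_{\rm app}=0$. The quantity to be bounded is

$$W(\pi^E)-W(\hat\pi)+\mathbb E_\mu r^0-\mathbb E_{\mu_{\hat\pi}}r^0\le W(\pi^E)-W(\hat\pi)+D_{\rm H}(\mu_{\hat\pi},\mu)\le8\varepsilon .$$

For Corollary 2, truncate the metric at one and add a null task $\varnothing$ at distance one from all others. Set $p=1/C$ and $\nu=p\rho+(1-p)\delta_\varnothing$. For each pair $(\beta',\pi)\in\mathcal B\times\Pi_0$, define

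$$y_t(h_t,a_t)=\prod_{j\le t}\beta'(a_j\mid h_j)-p\int\prod_{j\le t}\pi_z(a_j\mid h_j)\,d\rho,\qquad y_0=1-p .$$

Extend $\pi$ to the null task by taking $\pi_\varnothing(\cdot\mid h_t)$ proportional to $y_t(h_t,\cdot)_+$. Use $\beta'$ when the normalizer is zero. Let $\Pi$ consist of these extensions, so that $|\Pi|\le|\mathcal B||\Pi_0|$, and choose $\lambda$ as in Theorem 2.

Suppose that $\beta'=\beta$ and that $\pi$ has average coverage $C$. Then $y_H\ge0$ almost everywhere. Since $\int y_t\,da_t=y_{t-1}$, every $y_t$ is nonnegative almost everywhere. The product of the null policy's densities telescopes, giving $(1-p)\pi_\varnothing(\tau)=y_H$ almost everywhere. The extended family therefore has trajectory law $\mu$.

Take $\pi^\circ$ to be the best such extension and apply Theorem 2(a) with $\epsilon_{\rm app}=0$. Since $W(\pi)=p\int J_z(\pi_z)\,d\rho$, division by $p$ gives the bound. ∎

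### B.4 Proof of Theorem 3

Take action densities relative to $\beta$, so that $\pi^k_z(\tau)=dP^{\pi^k_z}/d\mu$. This does not change the relabeling step, and (9) holds with $\omega=\mu$. Write

$$M_k=M_{\pi^k},\qquad F_k=\mathbb E_\mu\log M_k,\qquad q_k=e^{\lambda r_z}\pi^k_z(\tau)/M_k .$$

Then $q_k$ is the density of $\Gamma_k$ relative to $\nu\otimes\mu$. For fixed $z$, the next action density is $\mathbb E_\mu[q_k\mid h_t,a_t]/\mathbb E_\mu[q_k\mid h_t]$. By induction, for each $k$ these densities are bounded above and away from zero.

First, $F_k$ is nondecreasing. Jensen's inequality gives

$$F_{k+1}\ge\mathbb E_{\Gamma_k}\log\frac{e^{\lambda r_z}\pi_z^{k+1}(\tau)}{q_k}=F_k+\mathbb E_{\Gamma_k}\log\frac{\pi_z^{k+1}(\tau)}{\pi_z^k(\tau)} .$$

By the cloning step, the last expectation is a sum of conditional KL divergences, so it is nonnegative.

Next, take an optimal reliable representation and redraw its label from $\nu$ within the same cell of the partition. The resulting representation $\tilde\Gamma$ is reliable, since the new label depends on the trajectory only through that cell. Its value satisfies $\tilde W\ge W^*-\sqrt p\,\varepsilon$.

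Let $R_k=\mathrm{KL}(\tilde\Gamma\|\Gamma_{\pi^k})$. Since $\Gamma_{\pi^0}=\nu\otimes\mu$, the number $R_0$ is the mutual information between the cell and $\tau$. Thus $R_0\le\log n$, and every $R_k$ is finite.

The trajectory marginal of $\tilde\Gamma$ is $\mu$, so the formula for $q_k$ gives

$$\mathrm{KL}(\tilde\Gamma\|\Gamma_k)=R_k+F_k-\lambda\tilde W .$$

Expand the left side by the chain rule in the order $z,s_1,a_1,\dots,s_H,a_H$. The action terms sum to $R_{k+1}$, because $\Gamma_k$ has action kernels $\pi^{k+1}$ and $\tilde\Gamma$ is reliable. The other terms are nonnegative. Hence $\lambda\tilde W-F_k\le R_k-R_{k+1}$. Summing and using monotonicity,

$$F_k\ge\lambda\tilde W-\frac{\log n}{k+1}\ge\lambda W^*-2\varepsilon^2 .$$

Finally, put $\xi=\|\sqrt{M_k}-1\|_{L^2(\mu)}$. By $\log v\le2(\sqrt v-1)$ and (9),

$$F_k\le\mathbb E_\mu M_k-1-\xi^2\le\lambda W(\pi^k)+\varepsilon^2-\xi^2 .$$

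Therefore $\xi^2+\lambda(W^*-W(\pi^k))\le3\varepsilon^2$. By (9), also $D_{\rm H}(\mu_{\pi^k},\mu)\le\xi+\varepsilon$. These inequalities imply (12) with the stated replacements, and Step 4 of Appendix B.2 applies. ∎

### B.5 Proof of Theorem 4

In parts (a) and (b), the second action has no effect, and the behavior policy and the policies in the classes all take the same fixed second action.

**(a)** We use Assouad's argument. The initial state is uniform on $\{1,\dots,m\}$. The behavior policy takes each action $\pm1$ with probability $1/(2C)$, and action $0$ otherwise.

Environments are indexed by $\sigma\in\{\pm1\}^m$. Action $0$ leads to $s_2=0$. Action $a=\pm1$ leads to $s_2\in\{\pm1\}$ with mean $\gamma\sigma_{s_1}a$, where

$$\gamma=\min\Big\{\frac12,\sqrt{\frac{Cm}{8N}}\Big\}.$$

The tasks $z=\pm1$ are equally likely, and $r_z=\mathbf 1\{s_2=z\}$. The optimal action is $z\sigma_{s_1}$, and every other action loses at least $\gamma$. Let $\Pi_0$ contain these $2^m$ optimal families. Each averages to the uniform law on $\pm1$, so it has average coverage $C$. For $C=1$, this average is the behavior policy.

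Flipping one coordinate of $\sigma$ changes the law of the dataset by KL divergence

$$\frac N{Cm}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}{Cm}\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For either task, the two environments have different optimal actions at the flipped state, so the learner's two error probabilities there sum to at least $1/2$. Averaging over $\sigma$, states and tasks gives regret at least $\gamma/4\ge\frac1{12}\min\{1,\sqrt{Cm/N}\}$.

**(b)** Let $n=(3N+2)^2$. There is one initial state, and there are $2n$ actions. An unknown set $S$ contains $n$ of the actions, and $s_2=\mathbf 1\{a_1\in S\}$.

A task is an ordered pair $z=(i,j)$ of actions, with $r_z=s_2\mathbf 1\{a_1\in\{i,j\}\}$. The class $\Pi$ contains the family that plays $i$ and the family that plays $j$. For each $S$, there are two instances:

- $\nu$ is uniform on $S\times S^c$, and the demonstrators play $i$;
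- $\nu$ is uniform on $S^c\times S$, and the demonstrators play $j$.

In both, the demonstrators earn reward one and their actions are uniform on $S$.

Choose $S$ and the type of instance uniformly at random. The trajectories, the task samples and the test task together display $3N+2$ actions. They are all distinct with probability at least $1-(3N+2)^2/(2n)=1/2$, and this probability is the same in every instance.

Given that they are distinct, the displayed actions form a uniform sequence of distinct elements under either type. The learner then picks the rewarding coordinate of the test task with probability at most $1/2$. Its average regret is therefore at least $1/4$.

**(c)** The states are independent fair bits, and the actions are *continue* and *stop*. The task is uniform on $\{0,1\}^H$, with the discrete metric.

Let $L$ be the number of initial steps with $s_t=z_t$, and let $K$ be the number of initial *continue* actions. Set

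$$r_z=\begin{cases}0,&K<L,\\ 2/3,&K=L,\\ 1,&K>L.\end{cases}$$

The data come from the family $\pi^E$ that continues until the first mismatch and stops from then on, so that $K=L$.

We check by backward induction that $\pi^E_z$ is optimal for $r_z-K/3$, ignoring tolls already paid.

- At the first mismatch, stopping earns $2/3$, and continuing earns at most $1-1/3$.
- At a match with no earlier mismatch, stopping earns zero. Following $\pi^E_z$ earns $2/3$ and involves at most two further tolls of $1/3$ in expectation.

All reliable families pay the same average toll, so $\pi^E$ attains $W^*$. Consequently, if $\psi$ satisfies Theorem 1(a), every $\pi^E_z$ is also optimal for $r_z-\psi$.

Let $v_k$ be the mean of $\psi$ when the agent continues exactly $k$ times and then always stops. Since $z$ is uniform, $L$ is independent of the state sequence. Thus $v_k=\mathbb E_\mu[\psi\mid K=k]$.

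For $k<H$, consider the deviation that continues one extra time when $L=k$. Its gain, averaged over tasks, is

$$\Pr(L=k)\Big(\frac13-v_{k+1}+v_k\Big).$$

This gain cannot be positive. Since $v_0\ge0$, we get $v_k\ge k/3$ for all $k\le H$, and hence $\sup\psi\ge H/3$. Finally, $\mu(K\ge k)=2^{-k}$, so conditional Jensen's inequality gives

$$\mathbb E_\mu\Big(\psi-\frac{k-1}3\Big)_+\ge\sum_{j\ge k}\mu(K=j)\Big(v_j-\frac{k-1}3\Big)\ge\frac{2^{-k}}3 .\qquad∎$$
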